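# How Many Sensors Does Consensus Pool? Change Detection over Networks of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consensus CUSUM procedure of Liu, Zhang and Xie, sensors average their CUSUM statistics with their neighbors. On a fixed network of $N$ sensors, this divides the asymptotic detection delay by nearly $N$. We ask how much of that gain is available at a given false-alarm level when the network is large. We determine the delay up to constant factors, uniformly over finite and infinite networks and over false-alarm levels, in terms of an explicit effective number of sensors. For a Gaussian mean shift and average run length $\gamma$, the delay saturates at order $(\log\gamma)^{2/3}$ on a ring, and it never falls below order $(\log\gamma)^{1/2}$ on a network of bounded degree. Reducing each observation to one bit never costs more than a constant factor, and on large expanders it lowers the delay to order $\log\log\gamma$.

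## 1 Introduction

Consensus lets a sensor detect a change using data collected elsewhere, without routing or a fusion center. Liu, Zhang and Xie [1] proposed running average consensus on local CUSUM statistics. They showed that, for a fixed network and an average run length (ARL) $\gamma\to\infty$, the expected detection delay (EDD) is of order $(\log\gamma)/N$. In a large network, however, $N$ exceeds $\log\gamma$, and a change is detected long before the network has mixed. It is then natural to ask how many sensors actually contribute to a decision.

We answer this question by defining a number $N_m$, the effective number of sensors over $m$ time steps, and proving that
$$\text{delay}\ \asymp\ \min\{m:\ mN_m\ge\log\gamma\},$$
with constants that depend on neither the size nor the spectral gap of the network. The number $N_m$ depends jointly on the network and on the upper tail of the log-likelihood ratio (LLR). On a $d$-dimensional lattice, this produces a phase transition at tail exponent $1+d/2$. It also implies that discarding information can shorten the delay by an unbounded factor. The reason is that recent observations near a sensor keep large weights however large the network is, so a few outliers can cause a false alarm.

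### 1.1 Related work

The closest result is Theorem 1 of [1]. For a fixed network and a sub-Gaussian LLR, it gives a lower bound on $\log\mathrm{ARL}$ as the threshold $b\to\infty$. The main term has order $Nb$, and the negative correction has order $N^2\lambda_2(1-\lambda_2)^{-1}\sqrt b$, where $\lambda_2$ is the second largest eigenvalue modulus. On a ring, the main term dominates only once $\log\gamma\gtrsim N^7$. We show that, for Gaussian data, a speed-up of order $N$ occurs on the ring exactly when $\log\gamma\gtrsim N^3$.

Other consensus change detectors appear in [2, 3], and consensus sequential tests in [4, 5]. Bajović et al. [6] showed that the connectivity needed for an optimal error exponent depends on the data distribution. Carpentiero et al. [7] recently quantified the unavoidable loss due to graph distances in fixed-horizon decisions. These works treat a fixed finite network. We know of no earlier two-sided bound for a consensus change detector that is uniform over networks.

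Dimension-dependent limits of averaging are known for mean-square criteria [8, 9, 10]. In particular, Vogels, Hendrikx and Jaggi [11] introduced an "effective number of neighbors" for decentralized learning, defined by variance reduction. For Gaussian data, our $N_m$ is a finite-window, worst-sensor version of their quantity. For other data the two can have different orders. A similar competition between tails and dimension occurs for random walk in random scenery [12]. Step 2 of Lemma 3 below adapts the level-set method of Lovász and Simonovits [13].

### 1.2 Background

Let $\mathcal P_1\ne\mathcal P_2$ be mutually absolutely continuous pre- and post-change distributions, with LLR $L(x)=\log(d\mathcal P_2/d\mathcal P_1)(x)$. Its means under $\mathcal P_1$ and $\mathcal P_2$ are $\mu_1<0$ and $\mu_2>0$. Write $L$ for $L(x)$ with $x\sim\mathcal P_1$, and put
$$\psi(a)=\log\mathbb E e^{aL},\qquad a\ge0 .$$
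The function $\psi$ is convex, vanishes at $0$ and $1$, is negative on $(0,1)$, and is positive or infinite on $(1,\infty)$. Also $\psi(a)\ge\mu_1a$. Under $\mathcal P_2$, the log moment generating function of the LLR is $\psi(1+a)$. We write $x^+=\max(x,0)$, $x^-=(-x)^+$ and $x\wedge y=\min(x,y)$.

## 2 Consensus detection on networks of any size

The sensor set $\mathcal V$ is finite or countable, with $N=|\mathcal V|\le\infty$. Observations $x_v^t$ are independent. They follow $\mathcal P_1$ for $t<\tau$ and $\mathcal P_2$ for $t\ge\tau$, at every sensor. With $L_v^t=L(x_v^t)$ and $y^0=z^0=0$, the procedure of [1] is
$$y_v^{t}=(y_v^{t-1}+L_v^t)^+,\qquad z^{t}=W(z^{t-1}+y^t-y^{t-1}).$$
Sensor $v$ raises an alarm at $T_v=\inf\{t\ge1:z_v^t\ge b\}$. Since $N$ may be infinite, we work with these local alarms. The global alarm $\min_vT_v$ of [1] is treated after Corollary 1.

We require the following of the weights, for a fixed $\eta>0$.

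- **(i)** $W$ is symmetric and nonnegative, and $W\mathbf 1=\mathbf 1$.
- **(ii)** Each row has finitely many nonzero entries.
- **(iii)** The spectrum of $W$ lies in $[-1+\eta,1]$.

Condition (iii) only excludes oscillation. It holds, for example, if $W_{vv}\ge\eta/2$ for all $v$. Neither connectivity nor a gap at the eigenvalue $1$ is assumed.

Write $p_k(v,u)=(W^k)_{vu}$. The **effective number of sensors** over $m\ge1$ steps is
$$N_m=\max\{\theta\ge0:\Lambda_m(\theta)\le0\},\qquad \Lambda_m(\theta)=\sup_v\sum_{k=1}^m\sum_u\psi\big(\theta p_k(v,u)\big).$$
The maximum is attained because $\Lambda_m$ is lower semicontinuous. By Jensen's inequality and (i),
$$\sum_u\phi(\theta p_k(v,u))\ \text{ is nonincreasing in }k\text{ for every convex }\phi\text{ with }\phi(0)=0. \tag{1}$$
Hence $N_m$ is nondecreasing in $m$. Moreover $N_m\ge1$, and Jensen's inequality shows that $N_m$ is at most the number of sensors within $m$ hops of any given sensor. Without communication $N_m=1$. With exact averaging $N_m=N$.

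## 3 Theoretical analysis of ARL and EDD

We measure performance at the worst sensor:
$$\mathrm{ARL}(b)=\inf_v\mathbb E[T_v\mid\tau=\infty],\qquad \mathrm{EDD}(b)=\sup_v\mathbb E[T_v\mid\tau=1].$$
We make two assumptions on the data.

- **(A1)** $\mu_1>-\infty$, and $\psi(a)<\infty$ for some $a>1$.
- **(A2)** There is $A>0$ such that $\mathbb P(L>Aj(1+x))\le\mathbb P(L>x)^j$ for all $x\ge0$ and all integers $j\ge1$.

Assumption (A2) is used only for Theorem 2 and its consequences. It holds if $-\log\mathbb P(L>x)\asymp x^\alpha$ for large $x$, with $1\le\alpha<\infty$. We then say that $L$ has *tail exponent* $\alpha$. It also holds if $L$ is bounded above, which we denote by $\alpha=\infty$. A Gaussian variance increase has $\alpha=1$, a Gaussian mean shift has $\alpha=2$, and binary data have $\alpha=\infty$.

The positive constants $c,C$ may change from line to line. They depend only on $\mathcal P_1,\mathcal P_2,\eta$ and the parameters named in a statement, and not otherwise on the network. All proofs are in the appendix.

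**Theorem 1 (Lower bound for ARL).** *Let $\varepsilon\in(0,1)$. For all $m,t\ge1$, $b>0$ and $v$,*
$$\mathbb P(z_v^t\ge b\mid\tau=\infty)\le\exp\{-N_m[(1-\varepsilon)b-Cm]\}.$$
*Consequently $\mathrm{ARL}(b)\ge\frac12\exp\{N_m[(1-\varepsilon)b-Cm]\}$.*

The bound holds at every threshold, and $m$ can be optimized. The next theorem shows that taking $m$ proportional to $b$ is sharp up to constants.

**Theorem 2 (Upper bound for ARL).** *For all $b\ge1$,*
$$\log\mathrm{ARL}(b)\le C\,b\,N_{\lceil Cb\rceil}.$$

In contrast, the delay at a given threshold is insensitive to the network.

**Theorem 3 (EDD).** *Let $\varepsilon\in(0,1)$. For all $b\ge C$ and all $v$,*
$$(1-\varepsilon)\,b/\mu_2\le\mathbb E[T_v\mid\tau=1]\le(1+\varepsilon)\,b/\mu_2 .$$
*The upper bound also holds for $\mathbb E(T_v-\tau+1)^+$, for every finite change-point $\tau$.*

Combining the three theorems gives the main result. Define
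$$D(\gamma)=\inf\{\mathrm{EDD}(b):\mathrm{ARL}(b)\ge\gamma\},\qquad m_\gamma=\min\{m\ge1:mN_m\ge\log\gamma\}.$$

**Corollary 1 (ARL and EDD).** *For every network and every $\gamma\ge2$,*
$$c\,m_\gamma\le D(\gamma)\le C\,m_\gamma .$$

For the global alarm $\min_vT_v$, the same upper bound holds whenever $N\le\gamma$, and both bounds hold whenever $\log N\le c\,m_\gamma$.

**Corollary 2 (Quantization).** *Let $Q$ be a measurable map such that $Q(x)$ has different laws under $\mathcal P_1$ and $\mathcal P_2$. Let $D_Q(\gamma)$ be the delay of the procedure run with the LLR of $Q(x)$. Then $D_Q(\gamma)\le C\,D(\gamma)$ for every network and every $\gamma\ge2$.*

We will see below that the reverse inequality fails.

## 4 Examples

Throughout this section, $\ell=\log\gamma\ge2$.

**Gaussian data.** For a Gaussian mean shift, $\psi(a)=\mu_2a(a-1)$. Therefore
$$N_m=\frac m{G_m},\qquad G_m=\sup_v\sum_{k=1}^m(W^{2k})_{vv}.$$
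If degrees are at most $\Delta$, then $G_m\ge G_1\ge1/(\Delta+1)$. Corollary 1 gives
$$D(\gamma)\ge c\sqrt{\ell/(\Delta+1)},$$
regardless of the size and spectral gap of the network.

**Lattices and expanders.** A *lattice* is $\mathbb Z^d$ or a torus $(\mathbb Z/n\mathbb Z)^d$ with $n\ge3$, with weight $1/(2d+1)$ on a sensor and on each of its neighbors. An *expander* has degrees at most $\Delta$, and either is finite with $\lambda_2\le\lambda<1$ or is infinite with $\|W\|\le\lambda<1$.

**Proposition 1.** *Suppose that $L$ has tail exponent $\alpha$. Then $D(\gamma)\asymp\ell/N+H(\ell)$, with $H$ as below. The constants may also depend on $d$, or on $\Delta$ and $\lambda$.*

| Network | Tail exponent | $H(\ell)$ |
|---|---|---|
| lattice | $\alpha<1+d/2$ | $\ell^{1/\alpha}$ |
| lattice | $\alpha=1+d/2$ | $\ell^{2/(d+2)}(\log\ell)^{d/(d+2)}$ |
| lattice | $1+d/2<\alpha\le\infty$ | $\ell^{2/(d+2)}$ |
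| expander | $\alpha<\infty$ | $\ell^{1/\alpha}$ |
| expander | $\alpha=\infty$ | $\log\ell$ |

For Gaussian data, the delay thus saturates at $\ell^{2/3}$ for $d=1$, at $\sqrt{\ell\log\ell}$ for $d=2$, and at $\sqrt\ell$ for all $d\ge3$. Keeping only the sign of each LLR improves these orders to $\ell^{2/(d+2)}$ when $d\ge2$, and to $\log\ell$ on expanders.

On expanders, the quantized procedure has optimal order among all protocols, in the following sense. Suppose that a rule $T$ uses, by time $t$, only data within $t$ hops, and that $\mathbb P(T\le t\mid\tau=\infty)\le t/\gamma$ for all $t$. The consensus rule with $b=Cm_\gamma$ meets this constraint by Theorem 1. Take $t=\lceil2\mathbb E[T\mid\tau=1]\rceil$, so that $\mathbb P(T\le t\mid\tau=1)\ge1/2$. The data-processing inequality gives
$$\mu_2\,t\,\min\{N,(\Delta+1)^t\}\ge\tfrac12\log(\gamma/t)-\log2 .$$
This forces $t\ge c(\ell/N+\log\ell)$.

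**Choice of weights.** For Gaussian data on many infinite networks, the leading constant can also be found.

**Theorem 4 (Sharp constant).** *Consider a Gaussian mean shift on a fixed network. Suppose that $(W^{2k})_{vv}$ does not depend on $v$ and that $G_{2m}/G_m\to1$. Then, as $b\to\infty$,*
$$\log\mathrm{ARL}(b)\sim\frac{b^2}{4\mu_2G_{\lceil b\rceil}}.$$

If $G_\infty<\infty$, as on $\mathbb Z^d$ with $d\ge3$ and on regular trees of degree at least three, Theorems 3 and 4 give
$$D(\gamma)\sim2\sqrt{G_\infty\ell/\mu_2}.$$
On $\mathbb Z^2$, the local limit theorem [14] gives $G_m\sim\frac5{8\pi}\log m$, and hence $D(\gamma)\sim\sqrt{5\ell\log\ell/(4\pi\mu_2)}$.

The experiments in [1] select weights by minimizing $\lambda_2$. In the present regime the quantity to minimize is $G_\infty$, which is the infinite-network analogue of the mean-square criterion in [8].

## 5 Conclusion

The delay of consensus CUSUM is the time needed for the effective number of sensors to collect about $\log\gamma$ observations. This number depends on the tail of the LLR as well as on the network, and bounding the LLR can increase it without limit. Our results concern changes that affect all sensors simultaneously. Outside Theorem 4 they identify orders rather than constants, so they do not say how large $\gamma$ must be before quantization pays.

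## Appendix

Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to $\tau=\infty$. Write $\Delta y^s=y^s-y^{s-1}$. Unrolling the recursion and using $\Delta y_u^s\ge L_u^s$ gives
$$z_v^t=\sum_{k=1}^t\sum_up_k(v,u)\,\Delta y_u^{t-k+1}, \tag{2}$$
$$z_v^{s+m}\ge(W^mz^s)_v+\sum_{k=1}^m\sum_up_k(v,u)L_u^{s+m-k+1}. \tag{3}$$
Let $Y_v(m)$ denote a random variable distributed as the double sum in (3).

We first prove four lemmas. In the first three, $\rho\in(0,1)$ is a parameter and $\kappa=(1-\rho)/2$.

The sum (2) runs over the entire past. Lemma 1 shows that its small weights contribute only through their *squared* increments, which makes a bound uniform in $t$ possible.

**Lemma 1 (One sensor).** *Let $y^s$ be a single CUSUM statistic and let $d_s=\mathbb E\Delta y^s$. Then $0\le d_s\le Ce^{-cs}$. For a finitely supported sequence $a_s\ge0$, $s\ge1$, put $\bar a_s=a_s\wedge\rho$. Then*
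$$\log\mathbb E e^{\sum_sa_s\Delta y^s}\le\sum_sd_s\bar a_s+C\sum_s(\bar a_s-\bar a_{s+1})^2+\sum_{s:a_s>\rho}\big[\psi^+(a_s+\kappa)+C\big].$$
*If instead $-\rho\le a_s\le0$ for all $s$, the left side is at most $C\sum_s(a_s-a_{s+1})^2$.*

*Proof.* Put $\beta=-\max\{\psi(\kappa),\psi(1-\kappa)\}>0$. Call an index $s$ *large* if $a_s>\rho$. Set $h_s=\psi^+(a_s+\kappa)+\beta$ for large $s$, and $h_s=0$ otherwise. We may assume that all $h_s$ are finite. Since $\rho+\kappa=1-\kappa$, we have $\psi(a_s+\kappa)-h_s\le-\beta$ for every $s$.

Let $S_j=L^1+\dots+L^j$ and $\sigma=\min\{j\ge1:y^j=0\}$. From $\mathbb Ee^{\kappa S_j}\le e^{-\beta j}$ we obtain, for every $q\ge1$,
$$\mathbb P(\sigma>j)\le e^{-\beta j},\qquad \mathbb E(S_j^+)^q\le C_qe^{-\beta j}. \tag{4}$$
Since $y^j$ has the law of $\max(0,S_1,\dots,S_j)$, we also have $0\le d_j\le\mathbb ES_j^+\le Ce^{-\beta j}$.

*Step 1: one excursion.* For $s\ge0$ define
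$$X_s=\sum_{j=1}^\sigma(a_{s+j}\Delta y^j-h_{s+j}),\qquad \bar X_s=\sum_{j=1}^\sigma\bar a_{s+j}\Delta y^j .$$
On $\{\sigma=n\}$, the increments $\Delta y^1,\dots,\Delta y^n$ sum to zero. The first $n-1$ of them equal $L^1,\dots,L^{n-1}$, and the last is nonpositive. We may therefore add $\kappa$ to every weight and drop the last term, which gives $X_s\le\sum_{j<n}[(a_{s+j}+\kappa)L^j-h_{s+j}]$. Hence
$$\mathbb E[e^{X_s};\sigma=n]\le e^{-\beta(n-1)}. \tag{5}$$
Fix $r>1$ with $r\rho<1$. Applying (5) to the sequence $r\bar a$, with $r\rho$ in place of $\rho$, gives $\mathbb Ee^{r\bar X_s}\le C$.

*Step 2: centering.* Let $g_s=\sum_{j\ge1}d_j\bar a_{s+j}=\mathbb E\sum_j\bar a_{s+j}\Delta y^j$, so that $|g_s|\le C$. By the strong Markov property at $\sigma$, the variable
$$\bar Z_s=\bar X_s+g_{s+\sigma}-g_s$$
has mean zero. With $c_i=\bar a_i-\bar a_{i+1}$, summation by parts gives
$$\bar Z_s=\sum_{i\ge1}c_{s+i}\xi_i,\qquad \xi_i=y^i\mathbf 1\{\sigma>i\}-\sum_{j=1}^id_j\mathbf 1\{\sigma>i-j\}.$$
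Take $q=2r/(r-1)$ and $w_i=\|\xi_i\|_q$. By (4) and $y^i\mathbf 1\{\sigma>i\}\le S_i^+$, we have $\sum_iw_i\le C$. Using $e^x\le1+x+x^2(1+e^x)$ and then the Hölder, Minkowski and Cauchy–Schwarz inequalities,
$$\mathbb Ee^{\bar Z_s}\le1+\|\bar Z_s\|_q^2\,\|1+e^{\bar Z_s}\|_r\le1+C\sum_iw_ic_{s+i}^2 .$$
The variable $Z_s=X_s+g_{s+\sigma}-g_s$ equals $\bar Z_s$ unless $(s,s+\sigma]$ contains a large index. By (5), $\mathbb E[e^{Z_s};\sigma\ge i]\le Ce^{-\beta i}$. Therefore $\mathbb Ee^{Z_s}\le e^{e_s}$, where
$$e_s=C\sum_{i\ge1}\big(w_ic_{s+i}^2+e^{-\beta i}\mathbf 1\{a_{s+i}>\rho\}\big).$$

*Step 3: all excursions.* Let $0=s_0<s_1<\cdots$ be the zeros of $y$. Let $Z^{(l)}$ be $Z_{s_l}$ evaluated on the excursion that starts at $s_l$. By Step 2, $\exp\sum_{l<n}(Z^{(l)}-e_{s_l})$ is a supermartingale in $n$. For $n$ beyond the support of $a$, the sum telescopes:
$$\sum_{l<n}Z^{(l)}=\sum_sa_s\Delta y^s-\sum_sh_s-g_0 .$$
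Thus $\log\mathbb Ee^{\sum a_s\Delta y^s}\le g_0+\sum_sh_s+\sum_{s\ge0}e_s$, which gives the first bound.

If $-\rho\le a_s\le0$, add $1-\kappa$ instead of $\kappa$ in Step 1. The shifted weights again lie in $[\kappa,1-\kappa]$. The rest of the proof is unchanged, with no large indices and with $g_0\le0$. ∎

**Lemma 2 (The consensus statistic).** *For $\theta>0$ and $v\in\mathcal V$, let $B_\theta=\{(k,u):k\ge1,\ \theta p_k(v,u)>\rho\}$. For all $t$,*
$$\log\mathbb Ee^{\theta z_v^t}\le C\theta+\sum_{(k,u)\in B_\theta}\big[\psi^+(\theta p_k(v,u)+\kappa)+C\big]. \tag{6}$$
*Moreover $\mathbb Ee^{\pm z_v^t/2}\le C$.*

*Proof.* Put $f_k=\theta p_k(v,\cdot)$ and $x_k=f_k\wedge\rho$. The convex function $\Phi(x)=2\int_0^x(s\wedge\rho)\,ds$ satisfies, for $x,x'\ge0$,
$$\Phi(x)-\Phi(x')-\Phi'(x')(x-x')\ge(x\wedge\rho-x'\wedge\rho)^2 .$$
Take $x=f_k(w)$ and $x'=f_{k+1}(u)$, multiply by $W_{uw}$, and sum over $u$ and $w$. The linear term vanishes because $f_{k+1}=Wf_k$. Writing $x_\pm=x_k\pm x_{k+1}$, we obtain
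$$\begin{aligned}\sum_u[\Phi(f_k(u))-\Phi(f_{k+1}(u))]&\ge\sum_{u,w}W_{uw}\big(x_k(w)-x_{k+1}(u)\big)^2\\&=\tfrac12\langle x_+,(I-W)x_+\rangle+\tfrac12\langle x_-,(I+W)x_-\rangle\ \ge\ \tfrac\eta2\|x_-\|_2^2,\end{aligned}$$
where the last step uses (iii). Summing over $k$ gives
$$\sum_{k\ge0}\|x_k-x_{k+1}\|_2^2\le2\Phi(\theta)/\eta\le4\theta/\eta. \tag{7}$$

Now apply Lemma 1 at each sensor $u$, with $a_s=f_{t-s+1}(u)$ for $s\le t$ and $a_s=0$ afterwards. By (2) and independence, the resulting bounds add. The first terms total at most $\theta\sum_sd_s$. The squared increments total at most $4\theta/\eta+\|x_1\|_2^2\le C\theta$, by (7). This proves (6).

For $\theta=\rho=1/2$ the set $B_\theta$ is empty, so $\mathbb Ee^{z_v^t/2}\le C$. The last assertion of Lemma 1, together with (7), gives $\mathbb Ee^{-z_v^t/2}\le C$. ∎

The next lemma shows that control of the first $m$ steps at all sensors controls the large weights at all times.

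**Lemma 3 (Spreading).** *There is $\delta\in(0,1)$, depending only on $\rho$ and $\psi$, with the following property. Suppose that $\theta>0$ and $\Lambda_m(\theta)\le\delta\theta m$. Put $\theta'=\rho^3\theta$. Then, for every $v$:*

- *(a)* $\sum_{B_{\theta'}}p_k(v,u)\le Cm$;
- *(b)* $\sum_{B_{\theta'}}\psi^+(\theta'p_k(v,u)+\kappa)\le C\theta m$;
- *(c)* $N_M\ge\theta'$ *for all* $M\ge Cm$.

*Proof.* Put $K=1+|\mu_1|$. Choose $0<\delta\le1-\sqrt\rho$ with $K\delta<\rho\,\psi(\rho^{-1/2})$. By (1) and $\psi^+(a)\le\psi(a)+|\mu_1|a$, for every sensor $w$ and integer $j\ge1$,
$$\sum_u\psi(\theta p_m(w,u))\le\delta\theta,\qquad \sum_u\psi^+(\theta p_m(w,u))\le K\theta,\qquad \sum_{k\le jm}\sum_u\psi^+(\theta p_k(w,u))\le jK\theta m. \tag{8}$$

*Step 1: small sets lose mass.* We claim that
$$|U|\le\rho\theta\quad\Longrightarrow\quad\sum_{u\in U}p_m(w,u)\le1-\delta\ \text{ for all }w. \tag{9}$$
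Suppose instead that this sum is $\pi>1-\delta\ge\sqrt\rho$. Then $\theta\pi/|U|\ge\rho^{-1/2}$. By Jensen's inequality and the monotonicity of $\psi(a)/a$,
$$\sum_{u\in U}\psi(\theta p_m(w,u))\ge|U|\,\psi(\theta\pi/|U|)\ge\theta\rho\,\psi(\rho^{-1/2})>K\delta\theta .$$
The remaining sensors contribute at least $-|\mu_1|\delta\theta$. This contradicts the first bound in (8).

*Step 2: the excess mass decays.* Put $h=1/(\rho\theta)$, $f_k(w)=(p_k(v,w)-h)^+$ and $F_k=\sum_wf_k(w)\le1$. The columns of $W^m$ sum to one, so
$$p_{k+m}(v,u)\le h+\sum_wf_k(w)\,p_m(w,u). \tag{10}$$
The set $U=\{u:p_{k+m}(v,u)>h\}$ has at most $\rho\theta$ elements. Summing (10) over $U$ and using (9) gives $F_{k+m}\le(1-\delta)F_k$. Hence
$$F_k\le(1-\delta)^{\lfloor k/m\rfloor},\qquad\sum_{k\ge0}F_k\le m/\delta .$$
On $B_{\theta'}$ we have $p_k(v,u)>h/\rho$, so $f_k(u)\ge(1-\rho)p_k(v,u)$. This proves (a).

*Step 3: proof of (b).* Choose an integer $J\ge1$ with $(1-\delta)^J\le1-\rho^2-\kappa$, noting that the right side is positive. On $B_{\theta'}$ we have $\theta p_k(v,u)>\rho^{-2}$, and hence $\theta'p_k(v,u)+\kappa\le\theta p_k(v,u)$. Since $\psi^+$ is nondecreasing, (8) shows that the terms with $k\le(J+1)m$ contribute at most $(J+1)K\theta m$.

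For $k\ge Jm$ we have $\rho^2+\kappa\le1-F_k$. Thus (10) gives
$$\theta'p_{k+m}(v,u)+\kappa\le(1-F_k)\cdot1+\sum_wf_k(w)\,\theta p_m(w,u).$$
The right side is a convex combination, and $\psi^+(1)=0$. Therefore
$$\sum_u\psi^+(\theta'p_{k+m}(v,u)+\kappa)\le\sum_wf_k(w)\sum_u\psi^+(\theta p_m(w,u))\le K\theta F_k .$$
Summing over $k$ proves (b).

*Step 4: proof of (c).* Outside $B_{\theta'}$, convexity gives $\psi(\theta'p_k)\le-\theta'p_k|\psi(\rho)|/\rho$. By (a) and (b),
$$\Lambda_M(\theta')\le C\theta m-\theta'(M-Cm)|\psi(\rho)|/\rho .$$
This is nonpositive once $M/m$ exceeds a constant. ∎

The statistic $z_v^t$ can be negative and need not regenerate. The last lemma nevertheless converts a probability over one window into an upper bound on the run length.

**Lemma 4 (Repeated trials).** *Let $\varepsilon\in(0,1]$. If $q=\mathbb P(Y_v(m)\ge b+1)>0$, then $\mathbb ET_v\le C(m/q)^{1+\varepsilon}$.*

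*Proof.* Put $R^s=(W^mz^s)_v$. Summing (2) over time gives
$$\sum_{s=1}^nz^s=\sum_{k=1}^nW^ky^{n-k+1}\ge0$$
coordinatewise. Hence $\sum_{s=1}^nR^s\ge0$. By Lemma 2 and Jensen's inequality, $\mathbb Ee^{R^s/2}\le C$. So, outside an event of probability at most $Cn^{-2}$, we have $\max_{s\le n}R^s\le6\log n$.

Call $s\ge1$ *good* if $R^s\ge-1$, and let $K$ be the number of good times up to $n$. Outside the exceptional event, $0\le6K\log n-(n-K)$. Thus $K\ge n/(1+6\log n)$.

Let $s_1$ be the first good time, and let $s_{i+1}$ be the first good time at or after $s_i+m$. These are stopping times, and at least $K/m$ of them are at most $n$. By (3), given the past at $s_i$, the event $z_v^{s_i+m}\ge b$ has probability at least $q$. Its outcome is known by time $s_{i+1}$. Therefore
$$\mathbb P(T_v>n+m)\le Cn^{-2}+\exp\Big\{-\frac{qn}{m(1+6\log n)}\Big\}.$$
Use $n/(1+6\log n)\ge cn^{1/(1+\varepsilon)}$ and sum over $n$. ∎

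### Proof of Theorem 1

Take $\rho^3=1-\varepsilon$ and $\theta=N_m$. Lemma 3 applies, and part (a) gives $|B_{\theta'}|\le C\theta m$. Inserting this and part (b) into (6) gives
$$\log\mathbb Ee^{(1-\varepsilon)N_mz_v^t}\le CmN_m .$$
Markov's inequality proves the tail bound. Call that bound $q$. Then $\mathbb P(T_v\le t)\le tq$, so $\mathbb ET_v\ge\int_0^{1/q}(1-xq)\,dx=1/(2q)$. ∎

### Proof of Theorem 2

Take $\rho=1/2$ in Lemma 3, and let $C_0$ be an integer for which (c) holds. Put
$$m=\lceil2(b+1)/\delta\rceil,\qquad\theta=9N_{C_0m}.$$
Since $\theta/8>N_{C_0m}$, part (c) shows that $\Lambda_m(\theta)>\delta\theta m$. Hence, for some $v$, the variable $Y=Y_v(m)$ satisfies
$$\mathbb Ee^{\theta Y}>e^{\delta\theta m}. \tag{11}$$
We bound $q=\mathbb P(Y\ge\delta m/2)$ from below. Write $Y=\sum_ip_iL_i$, where the $L_i$ are independent copies of $L$ and $\sum_ip_i=m$. Put $Y_\pm=\sum_ip_iL_i^\pm$ and $K=1+2\mathbb EL^-$.

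The events $\{Y_+>Km\}$ and $\{Y_-\le2m\mathbb EL^-\}$ are both increasing in $(L_i)$. Together they imply $Y\ge m$, and the second has probability at least $1/2$. Increasing events of independent variables are nonnegatively correlated [15], so $\mathbb P(Y_+>Km)\le2q$.

Assumption (A2) says that $L$ is stochastically dominated by $Aj(1+\min_{l\le j}(L^{(l)})^+)$, where the $L^{(l)}$ are independent copies of $L$. Hence $Y$ is stochastically dominated by $Aj(m+\min_{l\le j}Y_+^{(l)})$, where the $Y_+^{(l)}$ are independent copies of $Y_+$. With $K'=A(1+K)$, this gives
$$\mathbb P(Y>jK'm)\le(2q)^j,\qquad j\ge1 .$$
Put $x=2qe^{2K'\theta m}$. Splitting the expectation according to the value of $Y$,
$$\mathbb Ee^{\theta Y}\le e^{\delta\theta m/2}+qe^{K'\theta m}+\sum_{j\ge1}(2q)^je^{(j+1)K'\theta m}\le e^{\delta\theta m/2}+\frac x2+\sum_{j\ge1}x^j .$$
If $x\le\delta/3$, the right side is less than $e^{\delta\theta m/2}+\delta\le e^{\delta\theta m}$, which contradicts (11). Therefore $q\ge(\delta/6)e^{-2K'\theta m}$.

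Since $\delta m/2\ge b+1$, Lemma 4 gives $\log\mathbb ET_v\le C\theta m\le CbN_{\lceil Cb\rceil}$. ∎

### Proof of Theorem 3

*Upper bound.* Let $0<\lambda\le1/2$ and apply (3) with $s=\tau-1$ and $m=j$. The first term $R$ on its right side depends only on pre-change data. By Lemma 2 and Jensen's inequality, $\mathbb Ee^{-\lambda R}\le C$. Convexity gives $\psi(1-\lambda p)\le p\,\psi(1-\lambda)$ for $p\in[0,1]$. Hence
$$\mathbb P(T_v>\tau-1+j)\le C\exp\{\lambda b+j\psi(1-\lambda)\}.$$
Summing the minimum of this bound and $1$ over $j$ gives
$$\mathbb E(T_v-\tau+1)^+\le\lambda b/|\psi(1-\lambda)|+C_\lambda .$$
Finally, $|\psi(1-\lambda)|/\lambda\to\psi'(1)=\mu_2$ as $\lambda\to0$.

*Lower bound.* Here all expectations refer to $\tau=1$. Let $t\le(1-\varepsilon)b/\mu_2$. By (A1), we can choose $\lambda>0$ and then $\delta>0$ so that
$$(1-\varepsilon)\psi(1+\lambda)/\mu_2\le(1-\varepsilon/2)\lambda,\qquad\delta\log\mathbb Ee^{\lambda(L_u^1)^+}\le\varepsilon\lambda/4 .$$
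Let $S_u^s=L_u^1+\dots+L_u^s$. In (2), use $\Delta y_u^s\le(L_u^s)^+$ for $s\le\delta b$. For $s>\delta b$, use $\Delta y_u^s\le L_u^s+(S_u^s)^-$, which follows from $y_u^{s-1}\ge S_u^{s-1}$. This gives $z_v^t\le X+X'$, where $X'$ collects the terms $(S_u^s)^-$.

By independence and convexity, $\log\mathbb Ee^{\lambda X}\le(1-\varepsilon/4)\lambda b$. Also $\mathbb E(S_u^s)^-\le2e^{s\psi(1/2)}$, so $\mathbb EX'\le Ce^{-cb}$. Applying Markov's inequality to $\{X\ge b-1\}$ and $\{X'\ge1\}$, and summing over $t$, we obtain
$$\mathbb P\big(T_v\le(1-\varepsilon)b/\mu_2\mid\tau=1\big)\le Cbe^{-cb}. \tag{12}$$
Since $\varepsilon$ is arbitrary, the lower bound follows. ∎

### Proofs of Corollaries 1 and 2

Take $b=Cm_\gamma$ with $C$ large. Theorem 1 gives $\mathbb P(z_v^t\ge b)\le\gamma^{-3}$ for all $v$ and $t$. Hence $\mathrm{ARL}(b)\ge\gamma$. If $N\le\gamma$, a union bound shows that the global alarm also has ARL at least $\gamma^3/(2N)\ge\gamma$. In both cases, Theorem 3 bounds the delay by $Cm_\gamma$.

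Conversely, suppose that $\mathrm{ARL}(b)\ge\gamma$, and put $b'=\max(b,1)$. Theorem 2 gives $m_\gamma\le\lceil Cb'\rceil$. Theorem 3 and $T_v\ge1$ give $\mathrm{EDD}(b)\ge cb'$. This proves Corollary 1. The global ARL is at most $\mathrm{ARL}(b)$, so the same lower bound on $b'$ applies to the global alarm. A union bound in (12) then gives the lower bound on its delay when $\log N\le cm_\gamma$ with $c$ small.

For Corollary 2, the likelihood ratio of $Q(x)$ is $\mathbb E[e^L\mid Q(x)]$. By conditional Jensen, the quantized data satisfy (A1), and their function $\psi_Q$ satisfies $\psi_Q^+\le\psi^+$. Apply parts (a) and (b) of Lemma 3 to the original data, with $\rho=1/2$ and $\theta=N_m$. Repeating Step 4 with $\psi_Q$ gives $N^Q_{Cm}\ge N_m/8$ for some integer $C\ge8$. Thus $m^Q_\gamma\le Cm_\gamma$. The upper bound in Corollary 1 does not use (A2), so $D_Q(\gamma)\le Cm_\gamma\le C'D(\gamma)$. ∎

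### Proof of Proposition 1

On a lattice, put $V_k=\min(N,k^{d/2})$. We use the standard estimate $\sup_{v,u}p_k(v,u)\le C/V_k$, which follows from Fourier inversion (see [14] for $\mathbb Z^d$). By Chebyshev's inequality, for each $\delta>0$, some set of at most $C_\delta V_k$ sensors carries more than $1-\delta$ of the mass of $p_k(v,\cdot)$. On an expander, $p_k(v,u)\le1/N+\lambda^k$.

*Case $1<\alpha<\infty$.* Put $q=\alpha/(\alpha-1)$. The tail assumption gives $\psi(a)\asymp a^q$ for large $a$. Together with $\mu_1a\le\psi(a)\le2\psi(1/2)a$ on $[0,1/2]$, this yields
$$ca^q-Ca\le\psi(a)\le Ca^q-ca\qquad\text{for all }a\ge0 .$$
Hence
$$N_m\asymp(m/R_m)^{\alpha-1},\qquad R_m=\sup_v\sum_{k\le m}\sum_up_k(v,u)^q .$$
On a lattice, the estimates above and Hölder's inequality give $\sum_up_k(v,u)^q\asymp V_k^{1-q}$. Therefore
$$R_m\asymp mN^{1-q}+\sum_{k\le m}k^{-d/(2(\alpha-1))}.$$
Thus $N_m\asymp\min(N,n_m)$, where $n_m$ equals $m^{\alpha-1}$, $(m/\log(em))^{d/2}$ or $m^{d/2}$ according as $\alpha$ is below, at or above $1+d/2$.

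On an expander, $\sum_up_1(v,u)^q\ge(\Delta+1)^{1-q}$ and $N^{1-q}\le\sum_up_k(v,u)^q\le(1/N+\lambda^k)^{q-1}$. So $R_m\asymp1+mN^{1-q}$ and $N_m\asymp\min(N,m^{\alpha-1})$.

*Case $\alpha=1$.* Here $\psi(a)=\infty$ for large $a$, and some entry of $W$ is at least a constant. Hence $N_m\asymp1$.

*Case $\alpha=\infty$.* Now $\psi(a)\le Ca$ for all $a$, and $\psi(a)\le-ca$ for $a\le1/2$. The supremum of $p_k$ is nonincreasing in $k$. So if $\theta\sup p_k\le1/2$, then $\Lambda_m(\theta)\le C\theta k-c\theta(m-k)$ for $m\ge k$. This gives
$$N_m\ge1/(2\sup p_k)\qquad\text{for }m\ge Ck .$$
On a lattice, (9) with $\rho=1/2$ and $\theta=N_m$ gives $N_m\le CV_m$, so $N_m\asymp V_m$. On an expander, we obtain $c\min(N,e^{cm})\le N_m\le\min\{N,(\Delta+1)^m\}$.

In each case, solving $mN_m\ge\ell$ and applying Corollary 1 gives the table. ∎

### Proof of Theorem 4

Put $r_k=(W^{2k})_{vv}=\sum_up_k(v,u)^2$, which is nonincreasing by (1). By Cauchy–Schwarz, $p_j(v,u)\le r_k$ for all $j\ge2k$.

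Fix $\varepsilon\in(0,1/8)$, and put $G=G_{\lceil b\rceil}$, $m=\lceil\varepsilon b\rceil$ and $\theta=b/(2\mu_2G)$. The hypothesis and the monotonicity of $G_m$ give $G_m\sim G$ and $mr_{2m}\le G_{2m}-G_m=o(G)$. Thus $\theta r_{2m}\to0$.

Take $\rho=1/2$. For large $b$, the set $B_\theta$ contains only pairs with $k\le4m\le b$. For $a>1/2$, we have $\psi^+(a+1/4)+C\le\mu_2a^2+C'a$. Hence (6) gives $\log\mathbb Ee^{\theta z_v^t}\le\mu_2\theta^2G+C\theta m$. As in the proof of Theorem 1, it follows that
$$\log\mathrm{ARL}(b)\ge\theta b-\mu_2\theta^2G-C\theta m-\log2\ge(1-C\varepsilon)\frac{b^2}{4\mu_2G}.$$

Conversely, $Y_v(m)$ is normal with mean $-\mu_2m$ and variance $2\mu_2G_m$. So
$$-\log\mathbb P(Y_v(m)\ge b+1)\sim(1+\mu_2\varepsilon)^2\frac{b^2}{4\mu_2G}.$$
Since $G\le\lceil b\rceil$, we have $\log m=o(b^2/G)$. Lemma 4 now gives
$$\log\mathrm{ARL}(b)\le(1+\varepsilon)(1+\mu_2\varepsilon)^2(1+o(1))\frac{b^2}{4\mu_2G}.$$
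Letting $\varepsilon\to0$ completes the proof. ∎
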